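# Efficient Policy Learning: A Short Proof via Random Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of bounding the regret of a treatment assignment policy learned by maximizing a cross-fitted, doubly robust value estimate over a Vapnik-Chervonenkis class. Athey and Wager (2017) showed that this regret is governed by the efficient variance for evaluating the best policy in the class. In this paper, we give a short proof of their theorem whose only input, beyond elementary probability, is the Sauer-Shelah lemma. The idea is to query the learned policy at random points. The entropy of the answers controls both what they reveal about the noise and what they leave unknown about the policy, and comparing the two resulting martingales yields a single inequality from which the theorem follows. No covering numbers, concentration inequalities for suprema, or slices of the policy class are needed. The argument also gives a finite-sample bound with explicit constants under second-moment assumptions.

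**Keywords:** double machine learning, empirical welfare maximization, entropy, martingale, minimax regret, Vapnik-Chervonenkis dimension.

## 1 Introduction

Many decisions in medicine and public policy require a rule that says who should be treated. Often this rule must be learned from observational data, and must belong to a class $\Pi$ that reflects constraints on cost, fairness or functional form. The goal of this paper is to give a proof of a central guarantee for this problem that can be checked, from first principles, in a few pages.

**Regret bounds for policy learning** A unit with features $X$ has potential outcomes $Y(-1)$ and $Y(+1)$, and a policy $\pi$ assigns it the treatment $\pi(X)\in\{\pm1\}$. Following Manski (2004), we compare each policy with the best one available:

$$\pi^*\in\operatorname{argmax}_{\pi\in\Pi}\mathbb E\left[Y(\pi(X))\right],\qquad R(\pi)=\mathbb E\left[Y(\pi^*(X))\right]-\mathbb E\left[Y(\pi(X))\right].\tag{1}$$

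With bounded outcomes and known propensities, Kitagawa and Tetenov (2018) obtain regret of order $\sqrt{\mathrm{VC}(\Pi)/n}$ from $n$ observations. Athey and Wager (2017) allow for unknown propensities, and show that a doubly robust learner $\hat\pi$ satisfies

$$R(\hat\pi)=\mathcal O_P\left(\sqrt{V_*\left(1+\log\frac{V_{\max}}{V_*}\right)\frac{\mathrm{VC}(\Pi)}{n}}\right).\tag{2}$$

Here $V_*$ is the efficient variance for evaluating $\pi^*$, and $V_{\max}$ bounds the efficient variance for evaluating any policy.

**Existing proofs** The original proof of (2) starts from the packing bound of Haussler (1995). It runs a chaining argument (Dudley, 1967) over three ranges of scales, truncates the scores, and applies Talagrand's inequality. This gives a preliminary bound in terms of $V_{\max}$, which places $\hat\pi$ in a low-regret slice of $\Pi$. A second chaining argument on that slice then brings in $V_*$. The later version of the paper (Athey and Wager, 2021) and the multi-action extension of Z. Zhou et al. (2023) also rely on covering numbers and chaining.

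Foster and Syrgkanis (2023) and Demirer et al. (2019) derive bounds like (2) from general theories of learning with nuisance components. They do so for modified learners, with a variance penalty and a validation step respectively, and they take entropy-integral bounds and the covering numbers of VC classes as given.

**A proof via random queries** We analyze the original learner, and work with the random policy $\hat\pi$ itself instead of a supremum over $\Pi$. After symmetrization, the task is to bound the correlation between $\hat\pi$ and a vector of random signs. Imagine an observer who sees neither, but who may ask for the value of $\hat\pi$ at randomly chosen points. By the Sauer-Shelah lemma, the answers have little entropy. They therefore say little about the signs. They also soon become predictable, which means that they say almost everything about $\hat\pi$. These two facts are compatible only if the correlation is small.

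Lemma 2 makes this precise, and is the only step in which we use the complexity of $\Pi$. Its bound is linear in the second moment of the selected scores, so a one-line algebraic inequality brings in $V_*$ with no preliminary rate. The same lemma handles the estimated nuisance components. The packing bound, both chaining constructions, truncation, the inequalities of Bernstein and Talagrand, and slicing all drop out, and we do not import substitutes for them.

Section 2 states the theorem, and Section 3 derives it from three lemmas and a finite-sample bound. Section 4 gives a brief discussion, and the remaining proofs are in Section 5.

### 1.1 Interlude: Sources of the Argument

Several of our ingredients are known. Random test points underlie the packing bounds of Dudley (1978) and Haussler (1995). Haussler et al. (1994) use the entropy of a sequence of labels to bound the error in predicting the next one, and conditioning on a few random coordinates is known elsewhere as pinning (Montanari, 2008; Raghavendra and Tan, 2012). Bounding selection bias by information follows Russo and Zou (2016), and we use the ghost sample of Vapnik and Chervonenkis (1971) in the form given by Steinke and Zakynthinou (2020). Localization through a quadratic offset follows Liang et al. (2015); see Zhivotovskiy and Hanneke (2016) for VC classes.

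The closest methods are the information-theoretic versions of chaining due to Asadi et al. (2018), Hafez-Kolahi et al. (2020) and R. Zhou et al. (2022). These also follow the selected hypothesis through successive approximations, and our martingale is a relative of their chains. To treat a VC class, however, they build the chain from nets and appeal to a covering-number bound. Recent extensions of the VC inequality (Alon et al., 2026; Zou, 2026) likewise use geometric scales with a union bound at each one. The step that we have not seen before is to charge the increments of both martingales to one entropy, as in (20) and (21) below. This is what makes nets unnecessary.

Finally, the decomposition behind Lemma 4 is the usual one in double machine learning (Chernozhukov et al., 2018), and is also used by Athey and Wager (2017). Inequality (16) is a pointwise version of their observation that low-regret policies have low variance.

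## 2 From Doubly Robust Scores to Regret

We observe $n$ independent copies $O_i=(X_i,W_i,Y_i)$ of $O=(X,W,Y)$, where $W\in\{\pm1\}$ and $Y=Y(W)$. Write $\mu_w(x)=\mathbb E[Y(w)\mid X=x]$, $e_w(x)=\mathbb P[W=w\mid X=x]$, $\tau=\mu_{+1}-\mu_{-1}$ and $\varepsilon=Y-\mu_W(X)$. Throughout, we assume unconfoundedness and overlap:

$$\{Y(-1),Y(+1)\}\perp\!\!\!\perp W\mid X,\qquad e_{\pm1}(x)\ge\eta>0.\tag{3}$$

In particular, $\mathbb E[\varepsilon\mid X,W]=0$. Both the distribution of $O$ and the class $\Pi$ may change with $n$, although we suppress this in the notation. As in Athey and Wager (2017), we take $\pi^*$ to exist. Estimators are assumed to be jointly measurable, and may use randomization that is independent of the data.

### 2.1 Double Machine Learning

Define the efficient score and the value of a policy by

$$\Gamma=\tau(X)+\frac{W\varepsilon}{e_W(X)},\qquad Q(\pi)=\mathbb E[\pi(X)\Gamma]=\mathbb E[\pi(X)\tau(X)],\tag{4}$$

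so that $R(\pi)=(Q(\pi^*)-Q(\pi))/2$. The variances in (2) are

$$V_{\max}=\mathbb E[\Gamma^2]=\mathbb E\left[\tau^2(X)+\sum_{w=\pm1}\frac{\operatorname{Var}[Y(w)\mid X]}{e_w(X)}\right],\qquad V_*=\operatorname{Var}[\pi^*(X)\Gamma]=V_{\max}-Q^2(\pi^*).\tag{5}$$

To estimate $Q$, split the sample into a fixed number $K\ge2$ of evenly sized folds. For an observation $i$ in fold $k$, use estimates $\hat\mu_w^{(-k)}$ and $\hat e_w^{(-k)}$ trained on the other folds, and set

$$\widehat\Gamma_i=\hat\mu^{(-k)}_{+1}(X_i)-\hat\mu^{(-k)}_{-1}(X_i)+W_i\,\frac{Y_i-\hat\mu^{(-k)}_{W_i}(X_i)}{\hat e^{(-k)}_{W_i}(X_i)},\qquad\widehat Q(\pi)=\frac1n\sum_{i=1}^n\pi(X_i)\widehat\Gamma_i.\tag{6}$$

**Assumption 1** (Nuisance rates). There are constants $0<\zeta_\mu,\zeta_e<1$ with $\zeta_\mu+\zeta_e\ge1$, and a sequence $a(m)\to0$, such that estimates trained on $m$ observations satisfy, for $w=\pm1$ and an independent test point $X$,

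$$\mathbb E\left[\left(\hat\mu_w(X)-\mu_w(X)\right)^2\right]\le\frac{a(m)}{m^{\zeta_\mu}},\qquad\mathbb E\left[\left(\frac1{\hat e_w(X)}-\frac1{e_w(X)}\right)^2\right]\le\frac{a(m)}{m^{\zeta_e}}.\tag{7}$$

Athey and Wager (2017) also assume that these estimates are consistent in supremum norm. We will not need this.

### 2.2 The Main Result

The following is Theorem 1 of Athey and Wager (2017).[^1]

**Theorem 1.** *Let $\hat\pi\in\operatorname{argmax}_{\pi\in\Pi}\widehat Q(\pi)$, and suppose that (3) and Assumption 1 hold. Suppose also that $\varepsilon$ is uniformly sub-Gaussian given $(X,W)$, that $\operatorname{Var}[\varepsilon\mid X,W]\ge s^2>0$, that $\tau$ is bounded uniformly in $x$ and $n$, and that*

$$\mathrm{VC}(\Pi)=\mathcal O(n^\beta),\qquad\beta\le\min\{\zeta_\mu,\zeta_e\},\qquad\beta<1/2.\tag{8}$$

*Then, for every $\delta>0$, there are a universal constant $C_\delta$ and a threshold $N$, depending on the constants in the assumptions, such that for each $n\ge N$, with probability at least $1-\delta$,*

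$$R(\hat\pi)\le C_\delta\sqrt{V_*\left(1+\log\frac{V_{\max}}{V_*}\right)\frac{\mathrm{VC}(\Pi)}n}.\tag{9}$$

Our proof uses sub-Gaussianity only through a bound $\operatorname{Var}[\varepsilon\mid X,W]\le\sigma^2$, and uses (8) only through $\mathrm{VC}(\Pi)=o(n)$.

[^1]: Their statement has "argmin" in place of "argmax". This is a misprint, as their equations (3) and (17) show.

## 3 Theoretical Development

We first bound the correlation between a selected set and random signs, then transfer this bound to sample averages, and finally apply it to the scores. Throughout, $d\ge1$ is an integer, $\|\cdot\|$ is the Euclidean norm, and logarithms are natural.

### 3.1 Random Queries and Selection Bias

The one result that we cite is the lemma of Sauer (1972) and Shelah (1972). For a family of sets of VC dimension at most $d$, the number of distinct intersections with any $m$ points is at most[^2]

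$$\sum_{k=0}^d\binom mk\le e^d\left(1+\frac md\right)^d.\tag{10}$$

[^2]: For the inequality in (10), put $x=d/(m+d)$ and note that $x^d\sum_{k\le d}\binom mk\le(1+x)^m\le e^d$.

**Lemma 2.** *Let $Z$ be uniform on $\{\pm1\}^n$, and fix $\gamma\in\mathbb R^n$. Let $A$ be a random member of a fixed family of subsets of $\{1,\dots,n\}$ of VC dimension at most $d$, with any dependence on $Z$. Then, for every $\lambda>0$,*

$$\mathbb E\left[\sum_{i\in A}Z_i\gamma_i\right]\le\lambda\,\mathbb E\left[\sum_{i\in A}\gamma_i^2\right]+\frac d\lambda\left(3+\log\left(1+\frac{\lambda^2\|\gamma\|^2}d\right)\right).\tag{11}$$

To pass to sample averages, write $P_nf=n^{-1}\sum_if(O_i)$, and write $Pf$ for the integral of $f$ against the law of $O$. If $f$ depends on the data, then $Pf$ is random.

**Lemma 3.** *Let $\xi$ be a function of $O$ with $P\xi^2<\infty$, and put $f_A=\xi\,\mathbf 1\{X\in A\}$. Let $\hat A$ be a data-dependent member of a fixed family of sets of VC dimension at most $d$. Then, for every $\lambda>0$,*

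$$\mathbb E\left[(P-P_n)f_{\hat A}\right]\le\lambda\,\mathbb E\left[(P+P_n)f_{\hat A}^2\right]+\frac{2d}{\lambda n}\left(3+\log\left(1+\frac{\lambda^2n\,P\xi^2}d\right)\right).\tag{12}$$

*In particular,*

$$\mathbb E\left[(P-P_n)f_{\hat A}\right]\le10\sqrt{d\,P\xi^2/n}.\tag{13}$$

We will apply this result to the disagreement set $\hat A=\{x:\hat\pi(x)\ne\pi^*(x)\}$. The sets $\{\pi\ne\pi^*\}$, for $\pi\in\Pi$, shatter exactly the same collections of points as $\Pi$ does, so they form a family of VC dimension $\mathrm{VC}(\Pi)$.

### 3.2 Coupling with the Efficient Score

The bound (13) is enough to control the cost of estimating the scores. With $X$ an independent test point, define

$$D_\mu^2=\max_k\sum_{w}\mathbb E\left[\left(\hat\mu^{(-k)}_w(X)-\mu_w(X)\right)^2\right],\qquad D_e^2=\max_k\sum_w\mathbb E\left[\left(\frac1{\hat e_w^{(-k)}(X)}-\frac1{e_w(X)}\right)^2\right].\tag{14}$$

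**Lemma 4.** *Suppose that (3) holds, that $\operatorname{Var}[\varepsilon\mid X,W]\le\sigma^2$, that $D_\mu$ and $D_e$ are finite, and that $\mathrm{VC}(\Pi)\le d$. Then, for any data-dependent $\hat\pi\in\Pi$ with disagreement set $\hat A$,*

$$\mathbb E\left[\frac1n\sum_{\{i:X_i\in\hat A\}}\pi^*(X_i)\left(\Gamma_i-\widehat\Gamma_i\right)\right]\le\Delta:=10\sqrt{\frac{Kd}n\left(\frac{D_\mu^2}\eta+\sigma^2D_e^2\right)}+D_\mu D_e.\tag{15}$$

### 3.3 Regret Bounds without Slicing

Now take $\xi=\pi^*(X)\Gamma$, which has mean $q:=Q(\pi^*)$, variance $V_*$ and second moment $V_{\max}$. With this choice, $R(\hat\pi)=Pf_{\hat A}$. Since $\xi^2=(\xi-q)^2+2q\xi-q^2$, every set $A$ satisfies

$$f_A^2\le(\xi-q)^2+2qf_A.\tag{16}$$

The first term on the right does not involve $A$ and has mean $V_*$. The second is a multiple of the function whose mean we want to bound. Substituting (16) into (12) thus gives a linear inequality for the expected regret, and solving it yields the following.

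**Theorem 5.** *Under the conditions of Lemma 4, suppose that $0<V_*\le V_{\max}<\infty$. Write $\rho=V_{\max}/V_*$ and $\kappa=2\rho\sqrt{d/n}$, and suppose that $\kappa<1$. Then any $\hat\pi\in\Pi$ with $\widehat Q(\hat\pi)\ge\widehat Q(\pi^*)$ satisfies*

$$\mathbb E[R(\hat\pi)]\le\frac1{1-\kappa}\left(10\sqrt{\frac{d\,V_*(1+\log\rho)}n}+2\Delta\right).\tag{17}$$

*Proof of Theorem 1.* If $\mathrm{VC}(\Pi)=0$, then $\Pi$ has one element and the regret is zero. Otherwise, take $d=\mathrm{VC}(\Pi)$. By (5) and the bound $q^2\le\mathbb E[\tau^2(X)]$,

$$4s^2\le V_*\le V_{\max}\le\sup_x\tau^2(x)+2\sigma^2/\eta.$$

Hence $\rho$ is bounded and, by (8), $\kappa\to0$. For $n\ge3$, each training set has at least $n/3$ observations, so (7) gives $D_\mu\to0$, $D_e\to0$ and $\sqrt n\,D_\mu D_e\to0$. Thus $\Delta=o(\sqrt{d/n})$. The rates in all these limits depend only on $K$, $a(\cdot)$ and the constants in the assumptions. Beyond a threshold $N$ depending only on those quantities, (17) therefore gives

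$$\mathbb E[R(\hat\pi)]\le11\sqrt{d\,V_*(1+\log\rho)/n}.$$

Regret is nonnegative, so Markov's inequality gives (9) with $C_\delta=11/\delta$. $\square$

Theorem 1 does not specify how $C_\delta$ depends on $\delta$, but proofs based on Talagrand's inequality give a dependence of order $\sqrt{\log(1/\delta)}$. We can recover this too, by running the same argument conditionally on the event that the regret is large.

**Proposition 6.** *Under the conditions of Theorem 1, fix $0<\delta<1$ and let $d=\max\{\mathrm{VC}(\Pi),\lceil\log(1/\delta)\rceil\}$. Then, for each $n$ beyond a threshold depending on $\delta$ and the constants in the assumptions, with probability at least $1-\delta$,*

$$R(\hat\pi)\le12\sqrt{d\,V_*(1+\log\rho)/n}.\tag{18}$$

## 4 Discussion

In this paper, we derived the regret bound of Athey and Wager (2017) from one inequality about a randomly selected set. Following only the selected policy means that we never need empirical variances to be accurate uniformly over $\Pi$. This is why second moments suffice in Theorem 5, and why Theorem 1 extends to all classes with $\mathrm{VC}(\Pi)=o(n)$.

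The argument uses the binary treatment in two places. Each query has a binary answer, whose variance is controlled by its entropy. In addition, the score of any policy is either equal or opposite to that of $\pi^*$, which is what allows us to use (16). It would be interesting to find analogues of these steps for multiple or continuous treatments. We have not revisited the lower bounds of Athey and Wager (2017), or their results for classes of infinite VC dimension.

## 5 Proofs

### 5.1 Proof of Lemma 2

The case $\gamma=0$ is trivial. Replacing $(\gamma,\lambda)$ by $(\gamma/\|\gamma\|,\lambda\|\gamma\|)$ divides both sides of (11) by $\|\gamma\|$, so we may assume that $\|\gamma\|=1$. Let $v$ be the vector with entries $v_i=\gamma_i\mathbf 1\{i\in A\}$. Our goal is to bound $\mathbb E\langle Z,v\rangle$.

Draw queries $J_1,J_2,\dots$ independently of each other and of $(Z,A)$, with $\mathbb P[J_m=i]=\gamma_i^2$. The answer to query $m$ is $\mathbf 1\{J_m\in A\}$. Let $\mathcal F_m$ be generated by the first $m$ queries and answers. Let $H_m$ be the Shannon entropy of the first $m$ answers given the first $m$ queries, with $H_0=0$. By (10),

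$$H_m\le d+d\log(1+m/d).$$

For $m\ge0$, consider the martingales $Z^m=\mathbb E[Z\mid\mathcal F_m]$ and $v^m=\mathbb E[v\mid\mathcal F_m]$. With the convention $Z^{-1}=v^{-1}=0$, put

$$x_m=\mathbb E\|Z^m-Z^{m-1}\|^2,\qquad y_m=\mathbb E\|v^m-v^{m-1}\|^2.$$

Almost surely, every $i$ with $\gamma_i\ne0$ is eventually queried, so $v^m\to v$ boundedly. Martingale increments at different times are orthogonal. Hence $\sum_my_m=\mathbb E\|v\|^2$ and, by Cauchy-Schwarz,

$$\mathbb E\langle Z,v\rangle=\lim_{M\to\infty}\mathbb E\langle Z^M,v^M\rangle\le\sum_{m\ge0}\sqrt{x_my_m}.\tag{19}$$

*The answers say little about $Z$.* Fix the first $M$ queries, which leaves $Z$ uniform. Consider a string of answers with probability $p>0$, and let $z$ be the mean of $Z$ given this string. By Jensen's inequality and $\cosh t\le e^{t^2/2}$,

$$e^{\|z\|^2}\le\mathbb E\left[e^{\langle z,Z\rangle}\,\middle|\,\text{answers}\right]\le\frac1p\,\mathbb E\left[e^{\langle z,Z\rangle}\right]\le\frac{e^{\|z\|^2/2}}p.$$

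Thus $\|z\|^2\le2\log(1/p)$. Averaging over answers and queries gives

$$\sum_{m\le M}x_m=\mathbb E\|Z^M\|^2\le2H_M.\tag{20}$$

*The answers leave little of $v$ unknown.* Fix $k\ge1$, and let $\theta_i=\mathbb P[i\in A\mid\mathcal F_{k-1}]$. Given $\mathcal F_{k-1}$ and $J_k=i$, the next answer is Bernoulli with mean $\theta_i$. Its entropy is at least $2\theta_i(1-\theta_i)$, because $\log(1/t)\ge1-t$. Since $J_k$ is independent of $\mathcal F_{k-1}$, the chain rule for entropy gives

$$H_k-H_{k-1}\ge2\,\mathbb E\left[\sum_i\gamma_i^2\theta_i(1-\theta_i)\right]=2\,\mathbb E\|v-v^{k-1}\|^2=2\sum_{m\ge k}y_m.$$

Summing over $k=1,\dots,M$, we obtain

$$\sum_{m\le M}m\,y_m\le H_M/2.\tag{21}$$

*Combining the two bounds.* Put $c_m=x_m/4+my_m$, so that $\sum_{m\le M}c_m\le H_M$ by (20) and (21). Let $t_m=\max\{\lambda,\sqrt m\}$, and note that $t_m\le\lambda+m/t_m$. Then

$$\sqrt{x_my_m}\le\frac{x_m}{4t_m}+t_my_m\le\lambda y_m+\frac{c_m}{t_m}.$$

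The terms $\lambda y_m$ sum to $\lambda\,\mathbb E\|v\|^2$, which is the first term in (11). For the others, write $1/t_m=\int_\lambda^\infty\mathbf 1\{m\le t^2\}\,t^{-2}\,dt$. Since $1+t^2/d\le(1+\lambda^2/d)(t/\lambda)^2$ for $t\ge\lambda$,

$$\sum_{m\ge0}\frac{c_m}{t_m}\le\int_\lambda^\infty\frac{H_{\lfloor t^2\rfloor}}{t^2}\,dt\le d\int_\lambda^\infty\frac{1+\log(1+\lambda^2/d)+2\log(t/\lambda)}{t^2}\,dt=\frac d\lambda\left(3+\log\left(1+\frac{\lambda^2}d\right)\right).$$

Together with (19), this proves (11). $\square$

### 5.2 Proof of Lemma 3

Draw an array $S$ of $2n$ independent observations $O_i^{(j)}$, indexed by $i\le n$ and $j=\pm1$, along with independent uniform signs $Z_i$. Take $O_i=O_i^{(-Z_i)}$ as the sample from which $\hat A$ is computed. The remaining observations $O_i^{(Z_i)}$ form an independent sample, and so

$$n\,\mathbb E\left[(P-P_n)f_{\hat A}\right]=\sum_{j=\pm1}\mathbb E\left[\sum_{i=1}^nZ_i\,j\,f_{\hat A}\big(O_i^{(j)}\big)\right],\qquad n\,\mathbb E\left[(P+P_n)f^2_{\hat A}\right]=\sum_{j=\pm1}\mathbb E\left[\sum_{i=1}^nf^2_{\hat A}\big(O_i^{(j)}\big)\right].$$

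For each $j$, apply Lemma 2 conditionally on $S$, with $\gamma_i=j\,\xi(O_i^{(j)})$ and $A=\{i:X_i^{(j)}\in\hat A\}$. Then average over $S$, using the concavity of the logarithm and $\mathbb E\|\gamma\|^2=nP\xi^2$. Adding the two bounds and dividing by $n$ gives (12).

For (13), we may assume that $P\xi^2>0$. Use $f_{\hat A}^2\le\xi^2$ and take $\lambda=\sqrt{d/(nP\xi^2)}$. The resulting constant is $8+2\log2<10$. $\square$

### 5.3 Proof of Lemma 4

Fix a fold $k$, of size $n_k$. Write $u_w=\hat\mu_w^{(-k)}-\mu_w$ and $h_w=1/\hat e_w^{(-k)}-1/e_w$, with all functions evaluated at $X$. For an observation in this fold, (4) and (6) give

$$\Gamma-\widehat\Gamma=Wu_Wh_W-U,\qquad U=\left(u_{+1}-u_{-1}-\frac{Wu_W}{e_W}\right)+Wh_W\,\varepsilon.$$

By Cauchy-Schwarz, $\mathbb E|u_Wh_W|\le D_\mu D_e$. The product terms from all folds therefore contribute at most $D_\mu D_e$ to (15).

Now condition on the other folds and on the fitted functions $u_w$ and $h_w$. Given $X$, the variable $Wu_W/e_W$ has mean $u_{+1}-u_{-1}$ and second moment at most $\sum_wu_w^2/\eta$. Since $\mathbb E[\varepsilon\mid X,W]=0$, the two parts of $U$ are centered and uncorrelated given $X$. Thus

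$$\mathbb E[U\mid X]=0,\qquad\mathbb E[U^2\mid X]\le\sum_w\left(u_w^2/\eta+\sigma^2h_w^2\right).$$

Apply (13) to the $n_k$ observations in the fold, with $\xi=\pi^*(X)U$. For this choice, $Pf_A=0$ for every $A$. Removing the conditioning by Jensen's inequality, we find that

$$\mathbb E\left[-\sum_{\{i\text{ in fold }k\,:\,X_i\in\hat A\}}\pi^*(X_i)U_i\right]\le10\sqrt{d\,n_k\left(D_\mu^2/\eta+\sigma^2D_e^2\right)}.$$

To conclude, sum over folds, use $\sum_k\sqrt{n_k}\le\sqrt{Kn}$, and divide by $n$. $\square$

### 5.4 Proof of Theorem 5

Take $\xi=\pi^*(X)\Gamma$, and put $r=\mathbb E[Pf_{\hat A}]=\mathbb E[R(\hat\pi)]\ge0$ and $\tilde r=\mathbb E[P_nf_{\hat A}]$. By assumption,

$$\frac1n\sum_{\{i:X_i\in\hat A\}}\pi^*(X_i)\widehat\Gamma_i=\frac{\widehat Q(\pi^*)-\widehat Q(\hat\pi)}2\le0,\tag{22}$$

so Lemma 4 gives $\tilde r\le\Delta$. Meanwhile, (16) gives

$$\mathbb E\left[(P+P_n)f_{\hat A}^2\right]\le2V_*+2q(r+\tilde r).\tag{23}$$

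Write $\ell=1+\log\rho$ and $b=\sqrt{d\ell V_*/n}$. Since $1\le\ell\le\rho$, we have $3+\log(1+\ell\rho)\le3+\log(2\rho^2)\le4\ell$. Applying (12) with $\lambda=b/V_*$ then yields

$$r-\tilde r\le2b+2\lambda q(r+\tilde r)+\frac{2b}\ell\left(3+\log(1+\ell\rho)\right)\le10b+2\lambda q(r+\tilde r).\tag{24}$$

Finally, $q^2\le V_{\max}$ implies that $|2\lambda q|\le2\sqrt{d\ell\rho/n}\le\kappa<1$. Rearranging (24),

$$(1-\kappa)\,r\le(1-2\lambda q)\,r\le10b+(1+2\lambda q)\,\tilde r\le10b+2\Delta.\qquad\square$$

### 5.5 Proof of Proposition 6

We keep the notation of Section 5.4. As in the proof of Theorem 1, $V_*$ and $V_{\max}$ are bounded away from $0$ and $\infty$, $\kappa\to0$, and $\Delta=o(b)$. Let $G$ be the event $\{R(\hat\pi)>12b\}$, and suppose that $\mathbb P[G]\ge\delta$. Write $\mathbb E_G$ for expectation given $G$, and redefine $r=\mathbb E_G[Pf_{\hat A}]$ and $\tilde r=\mathbb E_G[P_nf_{\hat A}]$. We track how each step changes under this conditioning.

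First, suppose that the proof of Lemma 2 is carried out conditionally on an event of probability $g>0$, with queries drawn independently of that event and of $(Z,A)$. The law of $Z$ was used only to prove (20), where $1/p$ now becomes $1/(pg)$. This adds $\log(1/g)/2$ to the bound on $\sum_{m\le M}c_m$, and hence adds $\log(1/g)/(2\lambda)$ to (11).

Next, in the proof of Lemma 3, the second sample is independent of $(\hat A,G)$, so both displayed identities hold under $\mathbb E_G$. Given $S$, apply the modified Lemma 2 with $g=\mathbb P[G\mid S]$. We have $\mathbb E_G[\log(1/g)]\le\log\mathbb E_G[1/g]\le\log(1/\delta)\le d$. Using concavity to average over both $S$ and $j$, we obtain

$$r-\tilde r\le\lambda\,\mathbb E_G\left[(P+P_n)f_{\hat A}^2\right]+\frac{2d}{\lambda n}\left(3+\log\left(1+\frac{\lambda^2n\overline V}d\right)\right)+\frac d{\lambda n},\tag{25}$$

where $\overline V=\mathbb E_G[(P+P_n)\xi^2]/2$.

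For any fixed function $\phi$, Cauchy-Schwarz gives $|\mathbb E_G[(P_n-P)\phi]|\le\sqrt{P\phi^2/(n\delta)}$. Under the conditions of Theorem 1, $P\xi^4$ is uniformly bounded. Taking $\phi=\xi^2$ and $\phi=(\xi-q)^2$ shows that $\overline V=V_{\max}+o(1)$, and that (23) holds under $\mathbb E_G$ up to an additive $o(1)$.

Finally, apply Lemma 4 and (22) to the policy that equals $\hat\pi$ on $G$ and $\pi^*$ otherwise. This gives $\tilde r\le\Delta/\delta=o(b)$.

With $\lambda=b/V_*$, the last term in (25) is $b/\ell\le b$. Thus (24) holds with $(11+o(1))b$ in place of $10b$, and rearranging gives $r\le(11+o(1))b$. The $o(1)$ term depends only on $n$, $\delta$ and the constants in the assumptions. But $r>12b$ by the definition of $G$, which is a contradiction for large $n$. $\square$

## References

N. Alon, S. Hanneke, S. Moran, and T. Waknine. Uniform convergence at optimal rate and scale. *arXiv preprint arXiv:2610.24336*, 2026.

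A. R. Asadi, E. Abbe, and S. Verdú. Chaining mutual information and tightening generalization bounds. In *Advances in Neural Information Processing Systems*, 2018.

S. Athey and S. Wager. Efficient policy learning. *arXiv preprint arXiv:1702.02896*, draft of October 2017.

S. Athey and S. Wager. Policy learning with observational data. *Econometrica*, 89(1):133–161, 2021.

V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21(1):C1–C68, 2018.

M. Demirer, V. Syrgkanis, G. Lewis, and V. Chernozhukov. Semi-parametric efficient policy learning with continuous actions. *arXiv preprint arXiv:1905.10116*, 2019.

R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1(3):290–330, 1967.

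R. M. Dudley. Central limit theorems for empirical measures. *The Annals of Probability*, 6(6):899–929, 1978.

D. J. Foster and V. Syrgkanis. Orthogonal statistical learning. *The Annals of Statistics*, 51(3):879–908, 2023.

H. Hafez-Kolahi, Z. Golgooni, S. Kasaei, and M. Soleymani. Conditioning and processing: Techniques to improve information-theoretic generalization bounds. In *Advances in Neural Information Processing Systems*, 2020.

D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69(2):217–232, 1995.

D. Haussler, M. Kearns, and R. E. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 14:83–113, 1994.

T. Kitagawa and A. Tetenov. Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*, 86(2):591–616, 2018.

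T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In *Conference on Learning Theory*, 2015.

C. F. Manski. Statistical treatment rules for heterogeneous populations. *Econometrica*, 72(4):1221–1246, 2004.

A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19(4):385–403, 2008.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *ACM-SIAM Symposium on Discrete Algorithms*, 2012.

D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. In *Artificial Intelligence and Statistics*, 2016.

N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13(1):145–147, 1972.

S. Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific Journal of Mathematics*, 41(1):247–261, 1972.

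T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. In *Conference on Learning Theory*, 2020.

V. Vapnik and A. Y. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, 16(2):264–280, 1971.

N. Zhivotovskiy and S. Hanneke. Localization of VC classes: Beyond local Rademacher complexities. *arXiv preprint arXiv:1606.00922*, 2016.

R. Zhou, C. Tian, and T. Liu. Stochastic chaining and strengthened information-theoretic generalization bounds. *arXiv preprint arXiv:2201.12192*, 2022.

Z. Zhou, S. Athey, and S. Wager. Offline multi-action policy learning: Generalization and optimization. *Operations Research*, 71(1):148–183, 2023.

L.-Y. Zou. The optimal sample complexity of agnostic PAC learning for partial concept classes. *arXiv preprint arXiv:2611.27946*, 2026.
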